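\documentclass[conference,9pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{conjecture}{Planted clique conjecture}

\newcommand{\vA}{\bm{A}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vR}{\bm{R}}
\newcommand{\vW}{\bm{W}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Amap}{\bm{\mathcal{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\bilr}[2]{\Sigma_{(#1)}^{[#2]}}
\newcommand{\ubilr}[2]{\wt{\Sigma}_{(#1)}^{[#2]}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\CW}{CW}
\DeclareMathOperator{\dist}{dist}
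\DeclareMathOperator{\conv}{conv}

\title{Computational Limits of One-Bit Sensing\\ for Sums of Low-Rank and Bisparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks whether a well-designed sensing map can always make the recovery of simultaneously structured matrices tractable. The matrices are $n\times n$ sums of $t$ terms, each of rank at most $r$ and supported on an unknown $s\times s$ block. First, the optimal error from $m$ one-bit measurements is found to decay as $trs/m$, up to a logarithmic factor. Next, a general reduction is given from the detection of one atom in Gaussian noise to the recovery of sums of atoms. Assume the planted clique conjecture, and let $s$ and $t$ be fixed powers of $n$ with $s^2\le t\le n^2/s^2$. It follows that the best error attainable in polynomial time, over all efficiently generated nonadaptive sensing maps, decays as $ts^2/m$, up to arbitrarily small powers of $n$. This is the rate obtained by ignoring the rank. Conditional lower bounds are finally derived for adaptive linear measurements and for tensors.
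\end{abstract}

\section{Introduction}

We consider superpositions of matrices that are both low-rank and bisparse. For $r\le s\le n$, let $\bilr{s}{r}$ consist of the $n\times n$ matrices of rank at most $r$ whose nonzero entries lie in $s$ rows and $s$ columns. Our model is
$$
\Gamma_t:=\big\{\vX_1+\cdots+\vX_t:\ \vX_1,\ldots,\vX_t\in\bilr{s}{r}\big\}.
$$
The supports of the summands are unknown and may overlap. For $r=1$, these are the matrices having a rank-$t$ factorization with sparse factors \cite{ROV,FMN}. A unit-norm $\vX\in\Gamma_t$ is observed through
\begin{equation}\label{Msts}
y_i=\sgn\langle\vA_i,\vX\rangle,\qquad i=1,\ldots,m.
\end{equation}

Even for $t=1$, it is difficult to profit from both structures. Combinations of convex penalties fail to do so for generic measurements \cite{OJFEH}, and related detection problems are as hard as detecting planted cliques \cite{BerRig,MaWu,BBH}. But these obstacles concern a prescribed way of observing the matrix, and they vanish when the sensing map can be chosen. Factorized maps allow for efficient recovery from nearly the minimal number of linear measurements \cite{IVW,BahRom,FGJR}. Foucart and Jacques \cite{FJ} carried this principle over to \eqref{Msts}: their method for Gaussian sensing is impractical, and they obtained a practical one by changing the matrices $\vA_i$. This raises the question: can the $\vA_i$ always be designed so that a polynomial-time algorithm does as well as exhaustive search?

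Under the planted clique conjecture, the answer is negative, and the loss can be determined. Let $s$ and $t$ be fixed powers of $n$ with $s^2\le t\le n^2/s^2$, and let $m\ge ts^2$ be polynomial in $n$. Up to factors $n^{\gamma}$ with $\gamma>0$ arbitrarily small, we prove that the best error is
\begin{equation}\label{Rates}
\frac{trs}{m}\ \text{ in unlimited time},\qquad
\frac{ts^2}{m}\ \text{ in polynomial time}.
\end{equation}
In the second case, the best error is taken over all efficient ways of generating the sensing map and all efficient recovery algorithms. The second rate is reached by treating $\vX$ as a $ts^2$-sparse vector. The contribution is the matching lower bound. To our knowledge, earlier computational lower bounds for sparse and low-rank matrices fix either the observation model or a family of algorithms.

Section~\ref{SecCW} establishes the first rate in \eqref{Rates} by standard arguments. Section~\ref{SecRed} contains the main tool, a reduction that applies to any isotropic and symmetric orbit of atoms. Section~\ref{SecOneBit} deduces the second rate, along with a lower bound for all powers $s$ and $t$ of $n$. Section~\ref{SecMore} treats Gelfand widths and tensors.

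\smallskip
{\bf Notation:}
Matrices and tensors are identified with vectors, so $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. We write $\wt{\cK}$ for the set of unit-norm elements of $\cK$, and we abbreviate \eqref{Msts} as $\vy=\sgn\Amap(\vX)$, with $\sgn 0=1$. The letters $\vG,\vG',\ldots$ denote standard Gaussian vectors, and $C,c$ denote positive absolute constants. All fixed exponents are rational.

A \emph{polynomial-time scheme} is a randomized algorithm which, given $n$, produces rational matrices $\vA_1,\ldots,\vA_m$, then receives $\vy$ and returns a matrix $\bm\Delta(\vy)$, all in time polynomial in $n$. It has \emph{error $\eps$ on $\wt\cK$} if
$$
\bP\big(\|\vX-\bm\Delta(\sgn\Amap(\vX))\|\le\eps\big)\ge 2/3
\quad\text{for each }\vX\in\wt\cK.
$$
This is weaker than uniform recovery. The output need be neither structured nor consistent with $\vy$.

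\section{Consistency width}\label{SecCW}

As in \cite{FJ}, let $\CW^m(\wt\cK)$ be the infimum over $\Amap$ of the largest distance between two elements of $\wt\cK$ having the same $m$ one-bit measurements. Within a factor $2$, this is the optimal worst-case error when computation is free \cite[Proposition~1]{FJ}.

\begin{theorem}\label{ThmCW}
If $2\le trs\le\min\{m,n^2/4\}$, then
$$
c\,\frac{trs}{m}\le\CW^m(\wt\Gamma_t)\le C\,\frac{trs}{m}\ln(nm).
$$
\end{theorem}

\begin{proof}
An $n\times n$ array contains $\lfloor n/r\rfloor\lfloor n/s\rfloor\ge t$ disjoint blocks of size $r\times s$. Hence $\Gamma_t$ contains a subspace of dimension $trs$. The lower estimate then follows from the proof of \cite[Theorem~1]{FJ}.

For the upper estimate, take the $\vA_i$ to be independent standard Gaussian matrices. Given $\vX,\vX'\in\wt\Gamma_t$, the set
$$
\{\vA:\ \sgn\langle\vA,\vX\rangle\ne\sgn\langle\vA,\vX'\rangle\}
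$$
has Gaussian measure at least $\|\vX-\vX'\|/\pi$. There are at most $n^{4ts}$ choices for the supports of the summands of $\vX$ and $\vX'$. Once these are fixed, both inner products are quadratic polynomials in the $4trs$ entries of the factors. By the bound on sign patterns of polynomials \cite{War,PolRoy}, these sets cut out at most $\Pi:=n^{4ts}(Cm)^{4trs}$ subsets of any $2m$ points. For $\delta\ge8/m$, the probability that $\vA_1,\ldots,\vA_m$ all miss one such set of measure above $\delta$ is at most $2\Pi\,2^{-\delta m/2}$ \cite{BEHW}. This is less than $1$ when $\delta=Ctrs\ln(nm)/m$.
\end{proof}

\section{From sums of atoms to a single atom}\label{SecRed}

Consider a finite group of orthogonal maps of $\bR^N$ containing $-\vI$, whose elements can be drawn uniformly and applied in time polynomial in $N$. The \emph{atoms} are the points in the orbit of a given unit vector. We let $\vZ$ be a uniformly random atom and assume that
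\begin{equation}\label{Iso}
\bE\,\vZ\vZ^\top=\vI/N .
\end{equation}
Set $\eta:=N^{-\ln N}$. A randomized procedure that accepts $\vX\in\bR^N$ with probability $f(\vX)$ is called a \emph{$(t,\Lambda)$-separator} if
\begin{itemize}
\item[(S1)] $f(\vX)\ge2/3$ whenever $\vX$ is within distance $\eta$ of a sum $\sum_{i=1}^tc_i\vz_i$ of atoms $\vz_i$ with coefficients $|c_i|\le\Lambda$;
\item[(S2)] $\bE f(\vW+\vG)\le1/3$ for each fixed $\vW$ with $\|\vW\|\le3\sqrt N$.
\end{itemize}
An accurate recovery scheme will give a separator, which measures $\vX$ and checks whether it is recovered. The design of the sensing map plays no further role after this step.

\begin{theorem}\label{ThmRed}
Fix $\theta\in(0,1]$. Suppose that $N$ is large enough in terms of $\theta$, and that
$$
\Lambda\ge2,\qquad t\Lambda^2\ge N^{1+\theta}.
$$
Given oracle access to a $(t,\Lambda)$-separator, there is a test running in time polynomial in $N$ that accepts $\vG$ with probability at most $N^{-6}$ and, for each atom $\vz$, accepts $\vG+\Lambda\vz$ with probability at least $1-N^{-6}$.
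\end{theorem}

The proof moves continuously from a sum of atoms to a shifted Gaussian vector. The separator must notice the change. The path is built so that this change is the error of a high-order finite difference formula. A nonnegligible error gives a weak test for one atom, which is then amplified.

Several ingredients have antecedents. Matching the moments of two distributions is a classical device in minimax theory \cite{LNS}. The link between apparent entropy and incompressibility comes from cryptography \cite{Yao,HILL}. Weak tests for planted problems are amplified by resampling in \cite{HirShi}, and noise operators are used to separate low from high degrees in \cite{NagRag}. What we add is the interpolation of Proposition~\ref{PropInterp}, which brings such arguments to bear on arbitrary sensing maps.

\subsection{Trading atoms for noise}

Let $q:=\lceil35/\theta\rceil$ and define the weights of Richardson extrapolation by
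$$
Q(z):=\prod_{i=1}^{q-1}\frac{4^i-z}{4^i-1}=\sum_{j=0}^{q-1}w_jz^j .
$$
We have $\sum_jw_j=1$ and $\sum_j|w_j|\le\prod_{i\ge1}\frac{4^i+1}{4^i-1}=1.969\ldots$, so
\begin{equation}\label{Weights}
\textstyle\sum_j|w_j|\le2,\qquad\sum_{j:\,w_j<0}|w_j|\le1/2 .
\end{equation}
For an even function $h$ and a step $\nu>0$, approximate $h''(0)$ by
$$
D_\nu h:=\sum_{j=0}^{q-1}w_j\,\frac{2\big(h(2^j\nu)-h(0)\big)}{4^j\nu^2}.
$$
For $h(\xi)=\xi^{2i}$ with $i\ge1$, this gives
\begin{equation}\label{Monomials}
D_\nu h=2\nu^{2i-2}Q(4^{i-1}),
\end{equation}
which equals $2$ if $i=1$ and $0$ if $2\le i\le q$. Finally, put
$$
\lambda:=\tfrac12\Lambda N^{-\theta/4},\qquad T:=2\ln^2N .
$$
The hypotheses of Theorem~\ref{ThmRed} are in force in the rest of this section.

\begin{proposition}\label{PropInterp}
There is a polynomial-time procedure, making one call to the separator, whose acceptance probability $F:\bR^N\to[0,1]$ has the following property. The even function $h(\xi):=\bE F(\vG+\xi\vZ)$ satisfies
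\begin{equation}\label{Defect}
D_\lambda h-h''(0)\ge\frac1{4NT}.
\end{equation}
\end{proposition}

\begin{proof}
For $u\in[0,T]$, let $\sigma_u:=e^{u-T}$, so that $\sigma_0=\eta^2$ and $\sigma_T=1$. For each $j\in\{0,\ldots,q-1\}$, draw an independent Poisson process on $[0,T]$ with rate
$$
\rho_j:=\frac{2N|w_j|}{4^j\lambda^2}.
$$
To a point $v$ of the $j$th process, attach the vector $2^j\lambda\sigma_v\vZ_v$, where the $\vZ_v$ are independent random atoms. Define $\vW_u$ as the sum of the vectors attached to
\begin{itemize}
\item the points $v>u$ of the processes with $w_j>0$, and
\item the points $v\le u$ of the processes with $w_j<0$.
\end{itemize}
We study $\phi(u):=\bE f(\vW_u+\sigma_u\vG)$.

At $u=0$, the vector $\vW_0$ is a combination of atoms with coefficients at most $2^q\lambda\le\Lambda$. By \eqref{Weights}, its expected number of terms is at most
$$
4NT/\lambda^2=16TN^{1+\theta/2}/\Lambda^2\le16TN^{-\theta/2}\,t .
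$$
With probability $1-o(1)$, there are thus at most $t$ terms, and moreover $\|\sigma_0\vG\|\le\eta$. Property (S1) yields $\phi(0)\ge2/3-o(1)$.

At $u=T$, since the atoms are centered and independent,
$$
\bE\|\vW_T\|^2=\sum_{j:\,w_j<0}\rho_j4^j\lambda^2\int_0^T\sigma_v^2\,dv\le\frac N2 .
$$
Markov's inequality and (S2) yield $\phi(T)\le1/3+1/18$. Therefore
\begin{equation}\label{Drop}
\phi(0)-\phi(T)\ge1/4 .
\end{equation}

We now differentiate $\phi$. Let
$$
h_u(\xi):=\bE f\big(\vW_u+\sigma_u(\vG+\xi\vZ)\big),
$$
and let $f_u(\vX):=\bE f(\vX+\sigma_u\vG)$. The function $f_u$ is smooth, with derivatives bounded uniformly in $u$. The derivative $\phi'(u)$ is then the sum of two continuous contributions. By the heat equation and \eqref{Iso}, the growth of $\sigma_u$ contributes
$$
\sigma_u^2\,\bE\operatorname{tr}\nabla^2f_u(\vW_u)=Nh_u''(0).
$$
The other contribution comes from the Poisson points. The $j$th process has a point in $(u,u+du]$ with probability $\rho_j\,du+o(du)$, independently of the points elsewhere. Its vector leaves the sum if $w_j>0$ and enters it if $w_j<0$. This contributes
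$$
-\sum_j\frac{2Nw_j}{4^j\lambda^2}\big(h_u(2^j\lambda)-h_u(0)\big)=-ND_\lambda h_u .
$$
Altogether,
\begin{equation}\label{Deriv}
\phi'(u)=N\big(h_u''(0)-D_\lambda h_u\big).
\end{equation}

On input $\vY$, the announced procedure draws $u$ uniformly in $[0,T]$, draws $\vW_u$, and calls the separator on $\vW_u+\sigma_u\vY$. The expected number of Poisson points is at most $4TN^{3/2}$. For this procedure, $h=\frac1T\int_0^Th_u\,du$. Integrating \eqref{Deriv} and using \eqref{Drop} gives \eqref{Defect}.
\end{proof}

\subsection{A weak test}

For $|\kappa|\le1$, recall the Ornstein--Uhlenbeck operator
$$
U_\kappa F(\vY):=\bE F\big(\kappa\vY+\sqrt{1-\kappa^2}\,\vG\big).
$$
It multiplies the Hermite component of degree $\ell$ of $F$ by $\kappa^\ell$. We use it to build an event which may be rare in the presence of an atom, but is much rarer in its absence.

\begin{proposition}\label{PropWeak}
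There is a function $g:\bR^N\to\bR$ such that
\begin{align}
\bP\big(g(\vG+\tfrac\Lambda2\vZ)\ge3N^{-2}\big)&\ge N^{-7},\label{Planted}\\
\bP\big(g(\vG)\ge N^{-2}\big)&\le N^{-30}.\label{Null}
\end{align}
Using the separator, $g$ can be evaluated at any point in polynomial time, with error less than $N^{-2}$ and failure probability at most $e^{-N}$.
\end{proposition}

\begin{proof}
For $|\xi|\le\Lambda/2$, let $F_\xi:=\frac12(U_{2\xi/\Lambda}+U_{-2\xi/\Lambda})F$. These functions take values in $[0,1]$. Since $\vZ$ is symmetric,
\begin{equation}\label{Fxi}
\bE F_\xi(\vG+\tfrac\Lambda2\vZ)=h(\xi).
\end{equation}
With $\nu:=N^{-2}\le\lambda$, define $g(\vY)$ by applying $D_\lambda-D_\nu$ to the even function $\xi\mapsto F_\xi(\vY)$. This is legitimate because $2^q\lambda\le\Lambda/4$ for large $N$.

By \eqref{Weights}, $g$ is a linear combination of at most $2q+1$ acceptance probabilities, with coefficients of total magnitude at most $16N^4$. In particular, $|g|\le16N^4$. By Hoeffding's inequality, $N^{15}$ calls estimate each of these probabilities within $N^{-7}$, except with probability $2e^{-2N}$. This proves the last assertion.

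Differentiating the Gaussian density gives
$$
h^{(4)}(\xi)=\bE\big[F(\vG+\xi\vZ)\,H_4(\langle\vG,\vZ\rangle)\big],
$$
where $H_4(x)=x^4-6x^2+3$. Thus $|h^{(4)}|\le\sqrt{24}$. As $h$ is even, Taylor's formula and \eqref{Weights} imply $|D_\nu h-h''(0)|\le4^q\nu^2$. In view of \eqref{Defect} and \eqref{Fxi},
$$
\bE g(\vG+\tfrac\Lambda2\vZ)=D_\lambda h-D_\nu h\ge\frac1{4NT}-\frac{4^q}{N^4}\ge\frac4{N^2}.
$$
The probability in \eqref{Planted} is therefore at least $N^{-2}/(16N^4)\ge N^{-7}$.

For \eqref{Null}, expand $F$ in Hermite polynomials. The map $F\mapsto F_\xi$ removes the odd degrees and multiplies degree $2i$ by $(2\xi/\Lambda)^{2i}$. By \eqref{Monomials}, the map $F\mapsto g$ removes the constant term and multiplies degree $2i\ge2$ by
$$
\mu_i:=2(2/\Lambda)^{2i}\big(\lambda^{2i-2}-\nu^{2i-2}\big)Q(4^{i-1}).
$$
We have $\mu_i=0$ for $1\le i\le q$. For $i>q$, we use $\Lambda\ge2$ and $|Q(4^{i-1})|\le2\cdot4^{q(i-1)}$ to get
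$$
|\mu_i|\le4\big(2^qN^{-\theta/4}\big)^{2i-2}\le4\big(2^qN^{-\theta/4}\big)^{2q}.
$$
Since $\bE F(\vG)^2\le1$ and $q\theta\ge35$, Parseval's identity gives $\bE g(\vG)^2\le16\cdot2^{4q^2}N^{-35}$. Markov's inequality then gives \eqref{Null} for large $N$.
\end{proof}

\subsection{Amplification}

We need the following case of Borell's reverse hypercontractive inequality \cite{Bor}, see also \cite{MORSS}: for nonnegative functions $\chi,\psi$ on $\bR^N$,
\begin{equation}\label{Borell}
\bE\big[\chi(\vG)\,U_{1/2}\psi(\vG)\big]\ge\big(\bE\sqrt{\chi(\vG)}\big)^2\big(\bE\sqrt{\psi(\vG)}\big)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmRed}]
On input $\vY$, form the $N^{22}$ vectors
$$
\vY_i:=\vR_i\big(\tfrac12\vY+\tfrac{\sqrt3}2\vG_i\big),
$$
with independent Gaussian vectors $\vG_i$ and independent uniform group elements $\vR_i$. Estimate each $g(\vY_i)$, and accept if some estimate is at least $2N^{-2}$. All the estimates have error less than $N^{-2}$, except with probability $N^{22}e^{-N}$.

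If $\vY=\vG$, then each $\vY_i$ is standard Gaussian. By \eqref{Null}, the test accepts with probability at most $N^{-8}+N^{22}e^{-N}\le N^{-6}$.

Now let $\vY=\vG+\Lambda\vz$. With $\vR$ a uniform group element, put
$$
\psi(\vX):=\bP\big(g(\vR(\vX+\tfrac\Lambda2\vz))\ge3N^{-2}\big).
$$
Given $\vG$, the events $\{g(\vY_i)\ge3N^{-2}\}$ are independent, each with probability $U_{1/2}\psi(\vG)$. The pair $(\vR\vG,\vR\vz)$ has the law of $(\vG,\vZ)$, so \eqref{Planted} gives $\bE\sqrt{\psi(\vG)}\ge\bE\psi(\vG)\ge N^{-7}$. Let $\chi$ be the indicator of $\{U_{1/2}\psi\le N^{-21}\}$ and let $p:=\bE\chi(\vG)$. Then \eqref{Borell} implies $pN^{-21}\ge p^2N^{-14}$, that is, $p\le N^{-7}$. The test therefore rejects with probability at most
$$
N^{-7}+(1-N^{-21})^{N^{22}}+N^{22}e^{-N}\le N^{-6},
$$
as required.
\end{proof}

\section{Arbitrary one-bit sensing}\label{SecOneBit}

We rely on the following standard assumption, see e.g.\ \cite{BBH}.

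\begin{conjecture}
Fix $\theta>0$ and a sequence of pairs $(V,K)$ with $V\to\infty$ and $K\le V^{1/2-\theta}$. No randomized polynomial-time algorithm, given $K$, distinguishes with vanishing error probability a uniformly random graph on $V$ vertices from such a graph with a clique added on $K$ random vertices.
\end{conjecture}

Our reductions are written with real numbers, but they can be run with polynomially many bits. Indeed, the separators built below access their input only through affine and quadratic comparisons, taken from a family of size $2^{{\rm poly}(N)}$. Each input contains a Gaussian component of standard deviation at least $\eta^2/2$ per coordinate. A sufficiently high polynomial precision thus changes the outcome of these comparisons with exponentially small probability. Sampling loops can likewise be cut after polynomially many steps.

From now on, $N=d^2$ and the atoms are the $d\times d$ matrices
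\begin{equation}\label{Atoms}
\vu\vv^\top/k,\qquad \vu,\vv\in\{0,\pm1\}^d\text{ with exactly $k$ nonzeros}.
\end{equation}
They form an orbit under signed permutations of rows and columns, and they satisfy \eqref{Iso}.

\begin{proposition}\label{PropNoSep}
Assume the planted clique conjecture and fix $\theta\in(0,1)$. Along a sequence with $d\to\infty$ and
$$
d^\theta\le k\le d^{1/2-\theta},\qquad t\ge d^{2+\theta}/k^2,
$$
the atoms \eqref{Atoms} admit no polynomial-time $(t,k)$-separator.
\end{proposition}

\begin{proof}
Let $\mu:=1/\ln d$ and $\Lambda:=\mu k$. A $(t,k)$-separator is a $(t,\Lambda)$-separator, and $t\Lambda^2\ge N^{1+\theta/3}$ for large $d$. So it provides the test of Theorem~\ref{ThmRed}. We use this test to detect a clique of size $2k$ in a graph on $2d$ vertices.

Edges are turned into Gaussian variables in the manner of \cite{MaWu,BBH}. Let $\varphi_a$ be the density of $\mathcal N(a,1)$. Replace an edge by a sample from $\varphi_\mu$. Replace a non-edge by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection from $\varphi_0$. A fair coin is thereby mapped to $\mathcal N(0,1)$, up to an error in total variation of at most
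$$
\textstyle\int(\varphi_\mu-2\varphi_0)_+\le e^{-c/\mu^2}=d^{-c\ln d}.
$$
This error is negligible over polynomially many samples.

Split the vertices at random into two sets of size $d$. Convert the $d\times d$ adjacency matrix between them as above, and run the test. Do this $N$ times, and report a clique if the test accepts at least once.

Without a clique, each converted matrix is standard Gaussian up to negligible error, so a clique is reported with probability $o(1)$. With a clique, the number of its vertices in the first set is hypergeometric with mode $k$. It equals $k$ with probability at least $1/(2k+1)$. With probability $1-o(1)$, some of the $N$ splits thus divides the clique evenly. Given the clique and the splits, the first such split produces $\vG+\Lambda\vz$ for an atom $\vz$, up to negligible error. So a clique is reported with probability $1-o(1)$, contrary to the conjecture.
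\end{proof}

We come to the main result.

\begin{theorem}\label{ThmMain}
Assume the planted clique conjecture. Fix $\alpha\in(0,1]$ and $\beta,\gamma>0$. Let $s=\lfloor n^\alpha\rfloor$, $t=\lfloor n^\beta\rfloor$, $1\le r\le s$, and
$$
M:=\min\{t^2,\ ts^2,\ n^2\}.
$$
No polynomial-time scheme with $m=m(n)$ nonadaptive one-bit measurements has error
\begin{equation}\label{MainBound}
\frac1{40}\min\Big\{1,\ n^{-\gamma}\frac Mm\Big\}
\end{equation}
on $\wt\Gamma_t$ for all large $n$.
\end{theorem}

\begin{proof}
For a sufficiently small $\theta\in(0,\gamma/7)$, put
$$
d:=\lfloor M^{1/2}n^{-3\theta}\rfloor,\qquad
k:=\lfloor\min\{s,M^{1/4}\}\,n^{-2\theta}\rfloor .
$$
For large $n$, we have $d\le n$, $k\le s$, $d^{\theta/3}\le k\le d^{1/2-\theta/3}$, and
$$
d^2/k^2\le2n^{-2\theta}\max\{M/s^2,M^{1/2}\}\le2n^{-2\theta}t .
$$
Hence Proposition~\ref{PropNoSep} applies with $\theta/3$ in place of $\theta$. Moreover, $N=d^2\ge n^{-\gamma}M$. A scheme with error \eqref{MainBound} would thus have error
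$$
\eps:=\frac{N}{40m'},\qquad m':=\max\{m,N\}.
$$
We show that it gives a $(t,k)$-separator.

View $\bR^{d\times d}$ as the upper left block of $\bR^{n\times n}$, and let $\vA_i'$ be the restriction of $\vA_i$ to this block. On input $\vX$, run the scheme on $\vy=\sgn\Amap(\vX)$. Accept if either of the following holds:
\begin{align}
&|\langle\vA_i',\vX\rangle|\le\eta\|\vA_i'\|\quad\text{for some $i$ with }\vA_i'\ne\bm0,\label{Margin}\\
&\dist\big(\vX,\bR\,\bm\Delta(\vy)\big)\le\eps\|\vX\|+2\eta .\label{Close}
\end{align}

To check (S1), let $\|\vX-\vX_0\|\le\eta$, where $\vX_0$ is a combination of $t$ atoms, so that $\vX_0\in\Gamma_t$. If $\vX_0=\bm0$, then \eqref{Close} holds. Otherwise, with probability at least $2/3$, the scheme approximates $\vX_0/\|\vX_0\|$ within $\eps$. On this event, suppose that \eqref{Margin} fails. Then $\vX$ and $\vX_0$ have the same measurements, so the distance in \eqref{Close} is at most $\eps\|\vX_0\|+\eta\le\eps\|\vX\|+2\eta$.

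To check (S2), fix the random choices of the scheme and let $\vX=\vW+\vG$ with $\|\vW\|\le3\sqrt N$. The event \eqref{Margin} has probability at most $m\eta=o(1)$, because $m$ is polynomial in $N$. Also $\|\vX\|\le5\sqrt N$ with probability $1-o(1)$. In that case, \eqref{Close} puts $\vX$ within distance $6\eps\sqrt N$ of a line determined by $\vy$.

The standard Gaussian density in dimension $D$ is at most $(2\pi)^{-D/2}$, and the unit ball has volume at most $(2\pi e/D)^{D/2}$. Taking $D=N-1$, the probability that $\vX$ is that close to a given line is at most
$$
\big(6\eps\sqrt{eN/(N-1)}\big)^{N-1}\le(11\eps)^{N-1}.
$$
Almost surely, $\vX$ lies in one of the open regions cut out of $\bR^N$ by at most $m$ hyperplanes through the origin, and $\vy$ is constant on each region. The number of regions is at most
$$
2\sum_{i=0}^{N-1}\binom{m-1}{i}\le2\Big(\frac{3m'}N\Big)^{N-1}
$$
for large $N$ \cite{Cov}. The acceptance probability is consequently at most $2(33/40)^{N-1}+o(1)\le1/3$. This contradicts Proposition~\ref{PropNoSep}.
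\end{proof}

The scheme is used only as a black box. If the conjecture is assumed for circuits of polynomial size, the theorem therefore covers any sensing map with rational entries of polynomial length, however it was found, and any decoder of polynomial size.

We can now justify the second rate in \eqref{Rates}. When $s^2\le t\le n^2/s^2$, we have $M=ts^2$, and Theorem~\ref{ThmMain} is the lower bound. Conversely, a matrix in $\Gamma_t$ has at most $ts^2$ nonzero entries. Binary iterative hard thresholding with Gaussian measurements then has error $ts^2/m$ up to logarithmic factors \cite{MatMaz}, see also \cite{CheYua}. For instance, let $r=1$, $s=n^{1/4}$, and $t=n^{1/2}$. The consistency width is about $n^{3/4}/m$, while the best polynomial-time error is about $n/m$.

Theorem~\ref{ThmMain} reveals a gap whenever $M$ exceeds $trs$ by a power of $n$. For $r=1$, this happens when $\alpha<\beta<2-\alpha$. Some restriction on $t$ is needed in \eqref{Rates}. Indeed, $\Gamma_t\subseteq\bilr{ts}{tr}$, so the factorized scheme of \cite{FJ} reaches any fixed accuracy with $m\asymp t^2rs\ln n$. This is below $ts^2$ when $t\ll s/(r\ln n)$. We do not determine the polynomial-time rate for $t<s^2$.

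\section{Linear sensing and tensors}\label{SecMore}

\subsection{Gelfand widths}

The obstruction is not caused by quantization. A usual benchmark for stable recovery is the worst-case error over the convex hull of the model, here
$$
\cK:=\conv\big(\ubilr{s}{r}\big).
$$
With $m$ linear measurements and unlimited time, this error is equivalent to the Gelfand width of $\cK$. The Gaussian width of $\cK$ is at most $C\sqrt{rs\ln n}$ \cite{FJ}, so its Gelfand width is at most $C\sqrt{rs\ln(n)/m}$ \cite{PajTom}. In polynomial time, $\ell_1$-minimization has error at most $Cs\sqrt{\ln(n)/m}$, because $\cK$ lies in the entrywise $\ell_1$-ball of radius $s$ \cite[Chapter~10]{FouRau}.

In the next statement, a scheme may choose each $\vA_i$ after seeing the earlier measurements. It receives $\langle\vA_i,\vX\rangle$ rounded to polynomially many bits.

\begin{theorem}\label{ThmGelfand}
Assume the planted clique conjecture. Fix $\alpha\in(0,1]$, $\beta\in(0,2)$, and $\gamma>0$. Let $s=\lfloor n^\alpha\rfloor$, $m=\lfloor n^\beta\rfloor$, and $1\le r\le s$. No polynomial-time scheme with $m$ adaptive linear measurements has error
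$$
\eps:=n^{-\gamma}\min\{s\,m^{-1/2},\ m^{-1/4}\}
$$
on $\cK$ for all large $n$.
\end{theorem}

\begin{proof}
For a sufficiently small $\theta\in(0,\gamma/2)$, put
$$
d:=\lceil\sqrt{2m}\,\rceil,\quad k:=\lfloor\min\{s,\sqrt d\}\,d^{-\theta}\rfloor,\quad t:=\lceil d^{2+\theta}/k^2\rceil .
$$
For large $n$, these satisfy the conditions of Proposition~\ref{PropNoSep}, as well as $d\le n$ and $\eps\le k/(8d^{1+\theta})\le d/(4tk)$. Given a scheme with error $\eps$ and an input $\vX\in\bR^{d\times d}$, run the scheme on $\vX/(2tk)$, within its time bound. Accept if its output $\vX'$ satisfies $\|2tk\vX'-\vX\|\le d/2$.

A $d\times d$ matrix of norm at most $\eta$ has entrywise $\ell_1$-norm at most $d\eta\le1$, so it belongs to $\cK$. Thus $\vX/(2tk)\in\cK$ for every $\vX$ as in (S1), and (S1) follows.

For (S2), fix the random choices of the scheme and condition successively on the exact values of the $m$ measurements. Then $\vW+\vG$ is Gaussian with identity covariance on an affine subspace of dimension $D\ge N-m\ge N/2$, and $\vX'$ is fixed. Among balls of a given radius, the centered one has the largest Gaussian measure. So the acceptance probability is at most $\bP(\chi^2_D\le N/4)=o(1)$. We have obtained a $(t,k)$-separator, which is impossible.
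\end{proof}

For $m\ge s^4$ in this theorem, $\ell_1$-minimization is therefore optimal among polynomial-time schemes, up to factors $n^\gamma$. Up to such factors, its error exceeds the Gelfand width by a factor of at least $\sqrt{s/r}$.

\subsection{Tensors}

Let $\mathcal T_t$ be the set of $n\times n\times n$ tensors that are sums of $t$ rank-one tensors. The proof of Theorem~\ref{ThmCW}, with cubic polynomials in $6tn$ variables, gives $\CW^m(\wt{\mathcal T}_t)\le Ctn\ln(em)/m$. Wein \cite{Wein} showed that low-degree polynomials cannot decompose random tensors of this kind when $t\gg n^{3/2}$. Theorem~\ref{ThmRed} yields an obstruction to sensing them. We use the analogue of the planted clique conjecture for $3$-uniform hypergraphs, again with $K\le V^{1/2-\theta}$, as in \cite{ZhaXia}.

\begin{theorem}\label{ThmTensor}
Assume the planted clique conjecture for $3$-uniform hypergraphs. Fix $\beta,\gamma>0$, and let $t=\lfloor n^\beta\rfloor$ and $M:=\min\{t^2,n^3\}$. No polynomial-time scheme with $m$ nonadaptive one-bit measurements has error \eqref{MainBound} on $\wt{\mathcal T}_t$ for all large $n$.
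\end{theorem}

\begin{proof}
For a sufficiently small $\theta\in(0,\gamma/13)$, put $d:=\lfloor M^{1/3}n^{-4\theta}\rfloor$, $k:=\lfloor d^{1/2-\theta}\rfloor$, and $N:=d^3\ge n^{-\gamma}M$. Take as atoms the tensor products of three vectors as in \eqref{Atoms}, divided by $k^{3/2}$. With $\Lambda:=k^{3/2}/\ln d$, the inequality $t\ge d^{3/2+6\theta}$ gives $t\Lambda^2\ge N^{1+\theta/2}$ for large $n$. The proof of Theorem~\ref{ThmMain} turns a scheme into a $(t,\Lambda)$-separator, and Theorem~\ref{ThmRed} turns it into a test.

Now follow the proof of Proposition~\ref{PropNoSep} with $3d$ vertices, a clique of size $3k$, and random splits into three sets of size $d$. The even division of the clique is the most likely one, so it has probability at least $(3k+1)^{-2}$, and $N$ splits again suffice. For such a split, the converted adjacency tensor is $\vG+\Lambda\vz$, up to negligible error. The clique is thus detected.
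\end{proof}

Under this conjecture, a gap opens for every sensing design that can be generated efficiently as soon as $1<\beta<2$. For $\beta\ge3/2$, the lower bound is $n^{3-\gamma}/m$ up to a constant when $m\ge n^3$, essentially the rate for tensors with no structure at all.

\end{document}
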